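\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\hP}{\widehat{\mathrm{P}}_n}
\newcommand{\hQ}{\widehat{\mathrm{Q}}_n}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Fla}{\mathscr{F}_{\mathsf{la}}}
\newcommand{\Fp}{\mathscr{F}_{\mathsf{prelu}}}
\newcommand{\Fr}{\mathscr{F}_{\mathsf{relu}}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\eps}{\varepsilon}

\title{Sharp detection boundaries for two-sample tests using a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

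\begin{document}
\maketitle

\begin{abstract}
Two samples can be compared through an integral probability metric (IPM) whose discriminator is a single neuron. Park and Kim (2026) proved that such a test, with the PReLU activation, detects alternatives at $\beta$-H\"older distance $n^{-\beta/(d+3)}\vee n^{-1/2}$, up to a logarithm. We show that a single neuron can do polynomially better. Learning the activation gives an IPM with a closed-form objective, no tuning parameter and estimation error $O(\sqrt{d/n})$. The resulting test has detection boundary $n^{-\beta/d}\vee n^{-1/2}$ for all $\beta\neq d/2$ simultaneously, and we find the exact logarithmic factor at $\beta=d/2$. For every $\beta$, no IPM test with a deterministic threshold has a smaller boundary, whatever its discriminator class. The same holds for permutation thresholds when the class has a parametric convergence rate. We also determine the exact boundary of the PReLU test for all $\beta$ and $d$, which shows that changing the activation is necessary.
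\end{abstract}

\section{Introduction}

This paper concerns the power of nonparametric two-sample tests built from very simple discriminators. We observe independent i.i.d.\ samples $X_1,\dots,X_n\sim\rP$ and $Y_1,\dots,Y_n\sim\rQ$, with empirical distributions $\hP$ and $\hQ$, and must decide whether $\rP=\rQ$. Unless we say otherwise, $\rP$ and $\rQ$ are arbitrary distributions on the unit ball $\B$.

A class $\F$ of bounded measurable functions, called discriminators, defines the integral probability metric (IPM) $D_{\F}(\rP,\rQ)=\sup_{f\in\F}|\int f\,d(\rP-\rQ)|$. It also defines the test
\begin{equation}\label{eq:test}
T=\mathbb I\big(D_{\F}(\hP,\hQ)>\eta_{\alpha,n}\big),
\end{equation}
called $D_\F$-TST, where $\eta_{\alpha,n}$ keeps the Type-I error at most $\alpha\in(0,1)$ for every $\rP=\rQ$. We assess a test under the local alternatives
\[
\mathbb H_0:\rP=\rQ\qquad\text{vs.}\qquad \mathbb H_1(\kappa_n):D_{\Hc}(\rP,\rQ)\ge\kappa_n,
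\]
where $\kappa_n\to0$ and $\Hc$ is the unit H\"older ball of smoothness $\beta>0$.

\citet{PK} take for $\F$ a single neuron with the parametric ReLU activation:
\[
\Fp=\{x\mapsto\phi_\ell(\theta^\top x+\mu):\theta\in\mathbb S^{d-1},\ |\mu|\le1,\ -1\le\ell\le\tfrac12\},\qquad \phi_\ell(z)=z_+-\ell(-z)_+ .
\]
Their main result (Theorem 8 there) is that this test, PReLU-TST, is uniformly consistent if $\kappa_n\gtrsim n^{-\beta/(d+3)}\log n$ and $\beta<\frac{d+3}2$, or if $\kappa_n\gtrsim n^{-1/2}\log n$ and $\beta>\frac{d+3}2$. They attribute the slow rate in the first case to the simplicity of the discriminator, and they mention nonparametric activations as a topic for future work.

Our aim is to find out how much a single neuron can achieve. We introduce the \emph{learnable-activation IPM} (LA-IPM), whose discriminators are $g(w^\top x)$ with $w\in\R^d$ unrestricted and $g$ in a fixed Sobolev ball. We call the associated test LA-TST. The exact detection boundaries of LA-TST and PReLU-TST turn out to be, respectively,
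\begin{equation}\label{eq:rates}
r_n=\begin{cases}
n^{-\beta/d},&\beta<\frac d2,\\
n^{-1/2}\log n,&\beta=\frac d2\notin\mathbb N,\\
n^{-1/2}\sqrt{\log n},&\beta=\frac d2\in\mathbb N,\\
n^{-1/2},&\beta>\frac d2,
\end{cases}
\qquad
p_n=\begin{cases}
n^{-\beta/(d+3)},&\beta<\frac{d+3}2,\\
n^{-1/2}\sqrt{\log n},&\beta=\frac{d+3}2\notin\mathbb N,\\
n^{-1/2},&\text{otherwise.}
\end{cases}
\end{equation}
The gain is a power of $n$ whenever $\beta<\frac{d+3}2$. For Wasserstein alternatives ($\beta=1$) in dimensions $1,2,3$, the rates $n^{-1/4}$, $n^{-1/5}$, $n^{-1/6}$ become $n^{-1/2}$, $\sqrt{\log n/n}$, $n^{-1/3}$.

The contributions of this paper are the following.
\begin{itemize}
\item We prove that LA-TST has detection boundary $r_n$ for every $\beta>0$, without knowledge of $\beta$ (Theorem~\ref{thm:main}). The range in which a single neuron is minimax optimal among all tests thus extends from $\beta>\frac{d+3}2$ to $\beta>\frac d2$. The rate $n^{-\beta/d}$ persists for heavy-tailed data under a moment condition (Corollary~\ref{cor:tails}).
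\item We prove that no test of the form \eqref{eq:test} with a deterministic threshold improves on $r_n$, even if $\F$ depends on $n$ and $\beta$. The same holds with a permutation threshold for all classes with a parametric convergence rate (Theorem~\ref{thm:lower}). For $d\ge2$, even an oracle choice of the neuron's direction does not improve on $n^{-\beta/d}$ (Theorem~\ref{thm:oracle}).
\item We prove that PReLU-TST has detection boundary $p_n$ (Theorem~\ref{thm:prelu}). This removes the logarithm from the theorem of \citet{PK}, covers the omitted case $\beta=\frac{d+3}2$, and supplies the matching lower bound.
\end{itemize}
For $\beta\le d/2$ our optimality statements concern the families of tests just named. Tests of other forms can be faster, as we recall in Section~\ref{sec:related}.

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:main} defines the test and states the results, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app}.

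\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_d$ is the standard basis. Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the constants $c,C$, may depend on $d$, $\beta$ and $\alpha$ unless called universal. The Fourier transform of a measure or function $\nu$ is $\widetilde\nu(\xi)=\int e^{-i\xi^\top x}\,d\nu(x)$. Independent uniform signs are denoted by $\eps_1,\eps_2,\dots$.

Write $\beta=\beta_0+\gamma$ with $\beta_0$ an integer and $0<\gamma\le1$. The norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $\beta_0$ and the $\gamma$-H\"older seminorms of those of order $\beta_0$. Its unit ball on $\B$ is $\Hc$.

For a signed measure $\nu$, let $\|\nu\|_\F=\sup_{f\in\F}|\int f\,d\nu|$. For measurability, we assume that each class has a countable subclass giving the same seminorm. Let $\Fr$ be the part of $\Fp$ with $\ell=0$, so that
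\begin{equation}\label{eq:relu}
\|\nu\|_{\Fr}\le\|\nu\|_{\Fp}\le2\|\nu\|_{\Fr}.
\end{equation}
We measure the size of a class by its worst-case Rademacher complexity and a normalized version of it:
\[
V_n(\F)=\sup_{x_1,y_1,\dots,x_n,y_n}\E\Big\|\sum_{i=1}^n\eps_i(\delta_{x_i}-\delta_{y_i})\Big\|_\F,\qquad A_n(\F)=\frac{V_n(\F)}{\sqrt n\,V_1(\F)}.
\]
Here $V_1(\F)$ is the largest oscillation of a discriminator, and we always assume $0<V_1(\F)<\infty$. We say that a sequence of classes $\F_n$ has a \emph{parametric convergence rate} if $A_n(\F_n)=O(1)$.

\subsection{Related Works}\label{sec:related}
IPMs over one ReLU neuron were studied by \citet{Paik} and \citet{PKKK}. The latter bound the H\"older-IPM by a power of the ReLU-IPM, and this bound drives the analysis of \citet{PK}. It is dual to an approximation theorem of \citet{YZ}. That theorem and the Sobolev embedding of \citet{MSX} also yield bounds at $\beta=\frac{d+3}2$. To our knowledge, the rate of \citet{PK} is the best one available for a single-neuron test under general H\"older alternatives. \citet{Gerber} showed that the half-space test is suboptimal for smooth densities separated in total variation.

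With larger classes, \citet{Wang} use the H\"older ball itself or a deep network approximating it, and \citet{MS} give upper bounds for resampling tests based on IPMs such as the Wasserstein distance. Faster rates are known outside the form \eqref{eq:test}. \citet{TY} obtain $n^{-2\beta/d}\vee n^{-1/2}$ under assumptions on the densities. For arbitrary distributions and $\beta=1$, \citet{DoBa} obtain $n^{-3/(2d)}$ up to logarithms when $d\ge6$, and \citet{LKP} give matching bounds without logarithms in all dimensions. These procedures use wavelet expansions or partitions of the $d$-dimensional domain.

Several of our tools come from elsewhere. LA-IPM is a supremum of maximum mean discrepancies \citep[MMD;][]{Gretton} over a family of kernels. Such suprema, and their analysis through Rademacher chaos, are due to \citet{Sri}, building on \citet{YC}. Comparing a metric with its projections by Fourier analysis in polar coordinates is the approach of \citet{BG}. Their bound for the max-sliced Wasserstein distance was shown to be sharp by \citet{NWS} and extended by \citet{Zighem}, whose oscillating example we use for Theorem~\ref{thm:oracle}. At $\beta=d/2$ we adapt the stopping construction of \citet{AKT}.

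\section{LA-TST: two-sample test using LA-IPM}\label{sec:main}

Section~\ref{sec:mot} explains informally where PReLU-TST loses power. Section~\ref{sec:def} defines LA-IPM and compares it with the H\"older-IPM, and Section~\ref{sec:est} treats its estimation. Section~\ref{sec:power} gives the detection boundaries.

\subsection{Motivation}\label{sec:mot}
Suppose that $\rP-\rQ$ has a density of size one that oscillates at frequency $N$, with the directions of oscillation spread over the sphere. Then $D_\Hc(\rP,\rQ)$ is of order $N^{-\beta}$, while a one-dimensional projection of the density has amplitude about $N^{-(d-1)/2}$. A PReLU neuron integrates this projection twice and retains only $N^{-(d+3)/2}$. An activation that follows the oscillation can have amplitude $N^{-1/2}$ and still keep the sampling noise at $n^{-1/2}$. It retains $N^{-d/2}$. Setting these two signals equal to $n^{-1/2}$ gives the exponents in \eqref{eq:rates}. Since $N$ is unknown, we leave the length of the weight vector free.

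\subsection{Definition of LA-IPM}\label{sec:def}
Let $\mathscr G$ be the set of absolutely continuous $g:\R\to\R$ with $\frac12\int(g^2+g'^2)\le1$. LA-IPM is the IPM with discriminator class
\[
\Fla=\{x\mapsto g(w^\top x):\ w\in\R^d,\ g\in\mathscr G\}.
\]
A bias is unnecessary because $\mathscr G$ is translation invariant. The maximization over $g$ can be done explicitly, which leaves only $d$ parameters.

\begin{proposition}\label{prop:basic}
(i) For distributions $\rP,\rQ$ on $\R^d$ and $\nu=\rP-\rQ$,
\begin{equation}\label{eq:closed}
D_{\Fla}(\rP,\rQ)^2=\sup_{w\in\R^d}M_\nu(w),\qquad M_\nu(w)=\iint e^{-|w^\top(x-y)|}\,d\nu(x)\,d\nu(y).
\end{equation}
(ii) $D_{\Fla}(\rP,\rQ)=0$ if and only if $\rP=\rQ$.\\
(iii) As classes of functions on $\B$, $\Fp\subset3\Fla$.
\end{proposition}

\begin{remark}\label{rem:fixed}
On $\B$, LA-IPM is also a parametric IPM in the literal sense. There is one bounded $C^\infty$ activation $\sigma$, independent of $n$, $d$ and $\beta$, such that the class $\{\sigma(w^\top x+b):|w|\le b/2\}$ generates exactly $D_{\Fla}$. It is an artificial function, built by concatenation as in \citet{MP}, and it is not needed for computation.
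\end{remark}

The next theorem compares LA-IPM with the H\"older-IPM. Put $L(t)=\log(e+1/t)$ and
\[
\omega_{\mathsf{la}}(t)=\begin{cases}
t^{2\beta/d},&\beta<\frac d2,\\
tL(t),&\beta=\frac d2\notin\mathbb N,\\
t\sqrt{L(t)},&\beta=\frac d2\in\mathbb N,\\
t,&\beta>\frac d2,
\end{cases}
\qquad
\omega_{\mathsf{prelu}}(t)=\begin{cases}
t^{2\beta/(d+3)},&\beta<\frac{d+3}2,\\
t\sqrt{L(t)},&\beta=\frac{d+3}2\notin\mathbb N,\\
t,&\text{otherwise,}
\end{cases}
\]
both with value $0$ at $t=0$.

\begin{theorem}\label{thm:compare}
For all distributions $\rP,\rQ$ on $\B$,
\[
\text{(i)}\ \ D_\Hc(\rP,\rQ)\lesssim\omega_{\mathsf{la}}\big(D_{\Fla}(\rP,\rQ)\big),\qquad
\text{(ii)}\ \ D_\Hc(\rP,\rQ)\lesssim\omega_{\mathsf{prelu}}\big(D_{\Fp}(\rP,\rQ)\big).
\]
\end{theorem}

Part (ii) follows from known results \citep{YZ,PKKK,MSX}. We include it because the same argument proves both parts.

\subsection{Estimation of LA-IPM}\label{sec:est}

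\subsubsection{Convergence rate}
The class $\Fla$ contains functions that vary on arbitrarily small scales. Its estimation error nevertheless has the order $\sqrt{d/n}$ of the bound that \citet{PK} prove for PReLU-IPM, and no support or moment condition is required.

\begin{theorem}\label{thm:rate}
There is a universal constant $c_0$ such that $V_n(\Fla)\le c_0\sqrt{dn}$, where the points in the definition of $V_n$ range over $\R^d$. For all distributions $\rP,\rQ$ on $\R^d$ and all $u>0$,
\[
\big|D_{\Fla}(\hP,\hQ)-D_{\Fla}(\rP,\rQ)\big|\le2c_0\sqrt{d/n}+u
\]
with probability at least $1-e^{-nu^2/4}$.
\end{theorem}

\subsubsection{Computation}
Fix $w$ and sort the projections of the pooled sample as $t_1\le\dots\le t_{2n}$. Let $c_i=1/n$ or $-1/n$ according to the sample that $t_i$ comes from. With $S_1=0$ and $S_{i+1}=e^{-(t_{i+1}-t_i)}(S_i+c_i)$, the empirical objective in \eqref{eq:closed} equals $\sum_ic_i^2+2\sum_ic_iS_i$. One evaluation therefore costs $O(nd+n\log n)$.

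As for PReLU-IPM, the objective is not concave, and our theorems concern its supremum. We show in Appendix~\ref{app:main} that Theorem~\ref{thm:main} remains true if $w$ is restricted to the grid $W_n=n^{-1}\mathbb Z^d\cap n^{1/d}\B$. For fixed $d$, the boundary $r_n$ is thus attained in polynomial time.

\subsection{LA-TST and its theoretical properties}\label{sec:power}
LA-TST is the test \eqref{eq:test} with $\F=\Fla$.

\subsubsection{Choice of the threshold}

\paragraph{(1) A deterministic threshold.} This is a number $\eta_{\alpha,n}$, not depending on the data, for which \eqref{eq:test} has level $\alpha$ under every $\rP=\rQ$. By Theorem~\ref{thm:rate}, one choice for LA-TST is $\big(2c_0\sqrt d+2\sqrt{\log(1/\alpha)}\big)/\sqrt n$.

\paragraph{(2) The permutation threshold.} Split the pooled sample into two groups of size $n$ by a uniformly random permutation, and recompute the statistic. Let $F_n$ be its distribution function given the data, and set $\eta_{\alpha,n}=\inf\{t:F_n(t)\ge1-\alpha\}$. The level is at most $\alpha$ by exchangeability.

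\subsubsection{Asymptotic power analysis}
Let $\Pow_n(\kappa)$ be the infimum of the power of a test over $\mathbb H_1(\kappa)$. We say that the test has \emph{detection boundary} $\rho_n$ if
\[
\Pow_n(\kappa_n)\to1\ \text{ whenever }\kappa_n/\rho_n\to\infty,\qquad
\limsup_n\Pow_n(\kappa_n)\le\alpha\ \text{ whenever }\kappa_n/\rho_n\to0.
\]
Our main result is the following.

\begin{theorem}[LA-TST under local alternatives]\label{thm:main}
Let $d\ge1$ and $\alpha\in(0,1)$. Consider LA-TST with the permutation threshold or with a deterministic threshold that is $O(n^{-1/2})$. For every $\beta>0$, its detection boundary is $r_n$ in \eqref{eq:rates}.
\end{theorem}

No test distinguishes two Bernoulli laws with parameters $\frac12$ and $\frac12+o(n^{-1/2})$. Hence LA-TST is minimax optimal for $\beta>d/2$. For smaller $\beta$ one might hope to gain from more neurons, more layers, or a class tuned to $\beta$. The next theorem limits what any such change can do.

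\begin{theorem}[Lower bound for IPM tests]\label{thm:lower}
Let $d\ge1$, $\beta>0$ and $\alpha\in(0,1)$. Let $\F_n$ be any sequence of discriminator classes on $\B$, and consider $D_{\F_n}$-TST.\\
(i) With any deterministic threshold, $\Pow_n(\kappa_n)\to0$ whenever $\kappa_n=o(r_n)$.\\
(ii) With the permutation threshold, $\limsup_n\Pow_n(\kappa_n)\le\alpha$ whenever $\kappa_n=o\big(r_n/A_n(\F_n)^2\big)$.
\end{theorem}

Part (i) covers the H\"older ball itself and deep networks of any size. Part (ii) gives the lower bound $r_n$ for all classes with a parametric convergence rate. These include $\Fla$ and $\Fp$. They also include every MMD with a bounded kernel, which may depend on $n$, since $A_n\le1$ for a Hilbert seminorm.

We now show that the gap between LA-TST and PReLU-TST is real.

\begin{theorem}[PReLU-TST under local alternatives]\label{thm:prelu}
Let $d\ge1$ and $\alpha\in(0,1)$. Consider PReLU-TST with the permutation threshold or with a deterministic threshold that is $O(n^{-1/2})$. For every $\beta>0$, its detection boundary is $p_n$ in \eqref{eq:rates}.
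\end{theorem}

Another way to use a single neuron is to learn its direction from separate data and then apply any univariate test to the projections. This does not beat $n^{-\beta/d}$ either, however much training data is available.

\begin{theorem}[Oracle direction]\label{thm:oracle}
Let $d\ge2$, $\beta>0$ and $0<\kappa_n=o(n^{-\beta/d})$. For large $n$ there are $(\rP_n,\rQ_n)\in\mathbb H_1(\kappa_n)$ with the following property. Uniformly over $\theta\in\mathbb S^{d-1}$ and over level-$\alpha$ tests based on $(\theta^\top X_i,\theta^\top Y_i)_{i\le n}$, the power against $(\rP_n,\rQ_n)$ is at most $\alpha+o(1)$.
\end{theorem}

Finally, \citet{PK} report that PReLU-TST performs poorly under heavy tails and that their theory is hard to extend to this case. LA-TST has level $\alpha$ and is consistent against every fixed alternative on $\R^d$, by Proposition~\ref{prop:basic} and Theorem~\ref{thm:rate}. Its local rate also survives under a moment condition.

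\begin{corollary}[Unbounded support]\label{cor:tails}
Let $\beta<d/2$, $q>\beta d/(d-2\beta)$ and $m_q<\infty$. Define $\mathbb H_1(\kappa_n)$ using the H\"older ball on $\R^d$ and all $\rP,\rQ$ on $\R^d$ with $\int|x|^q\,d(\rP+\rQ)\le m_q$. If $\kappa_nn^{\beta/d}\to\infty$, then LA-TST with either threshold of Theorem~\ref{thm:main} satisfies $\Pow_n(\kappa_n)\to1$.
\end{corollary}

\section{Conclusions}\label{sec:conc}
The exponent $\beta/(d+3)$ is exact for PReLU-TST, and it is caused by the activation. One neuron with a learnable activation attains $\beta/d$, adapts to $\beta$, and matches the best rate of any IPM test with a deterministic threshold.

Our results are theoretical, and a finite-sample comparison with PReLU-TST remains to be done. Two further questions are open. One is whether a cheap local search over $w$ retains the boundary $r_n$. The other is the sharp dependence on $A_n$ in Theorem~\ref{thm:lower}(ii), which governs how complex a permutation IPM test must be to approach the unrestricted minimax rate.

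\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:basic} and Remark~\ref{rem:fixed}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) The function $k(t)=e^{-|t|}$ satisfies $k-k''=2\delta_0$. So $\mathscr G$ is the unit ball of the Hilbert space with reproducing kernel $k(s-t)$. It follows that $|g|\le1$ on $\mathscr G$, and that $\sup_{g\in\mathscr G}|\int g(w^\top x)\,d\nu|^2=M_\nu(w)$ for every finite signed measure $\nu$.

(ii) Since $k(t)=\frac1\pi\int e^{-irt}(1+r^2)^{-1}dr$, for $\theta\in\mathbb S^{d-1}$ and $N>0$ we have
\[
M_\nu(N\theta)=\frac1\pi\int_\R\frac{|\widetilde\nu(rN\theta)|^2}{1+r^2}\,dr\ge\frac1{\pi N}\int_0^N|\widetilde\nu(r\theta)|^2\,dr .
\]
Polar coordinates and $r^{d-1}\le N^{d-1}$ give
\begin{equation}\label{eq:Fla}
\int_{|\xi|\le N}|\widetilde\nu(\xi)|^2d\xi\lesssim N^d\sup_{|w|=N}M_\nu(w)\le N^d\|\nu\|_{\Fla}^2 .
\end{equation}
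In particular, $\|\nu\|_{\Fla}=0$ implies $\nu=0$.

(iii) Let $g=\phi_\ell(\cdot+\mu)$ on $[-1,1]$, and let $g(t)=g(\pm1)e^{1-|t|}$ for $\pm t>1$. On $[-1,1]$ we have $|g|\le2$ and $|g'|\le1$. Hence $\frac12\int(g^2+g'^2)\le5+\frac12\{g(1)^2+g(-1)^2\}\le9$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:fixed}]
Let $(g_k)$ be a sequence in $\mathscr G\cap C_c^\infty$ that is dense in $\mathscr G$, with each term repeated infinitely often. Choose $b_k>0$ with $b_{k+1}>9b_k$ and $\operatorname{supp}g_k\subset(-b_k/2,b_k/2)$. Put $\sigma(t)=\sum_kg_k(t-b_k)$.

If $|w|\le b/2$ and $x\in\B$, then $w^\top x+b\in[b/2,3b/2]$. This interval meets at most one of the intervals $[b_k/2,3b_k/2]$, so $\sigma(w^\top x+b)$ agrees on $\B$ with a member of $\Fla$. Conversely, $\sigma(w^\top x+b_k)=g_k(w^\top x)$ on $\B$ as soon as $b_k\ge2|w|$. By density, the two IPMs are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
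We first set up a standard frequency decomposition. Fix a real Schwartz function $K$ with $\widetilde K=1$ on $\frac12\B$ and $\widetilde K=0$ outside $\B$, and let $K_j=2^{jd}K(2^j\cdot)$. Let $f$ have $\|f\|_{C^\beta(\R^d)}\lesssim1$ and support in $2R\B$, where $R\ge1$. Put $h_j=f-f*K_j$ for $j\ge0$. For every $m>0$,
\begin{equation}\label{eq:rem}
|h_j(x)|\le C_m2^{-j\beta}\{1+\operatorname{dist}(x,\operatorname{supp}f)\}^{-m}.
\end{equation}
Indeed, all moments of $K$ of positive order vanish, so Taylor's formula gives $|h_j|\lesssim2^{-j\beta}$. At distance $\rho\ge1$ from the support, $|h_j(x)|\lesssim\int_{|z|\ge2^j\rho}|K|$, which decays faster than any power of $2^j\rho$.

Set $f_0=f-h_0$ and $f_j=h_{j-1}-h_j$, so that $f=\sum_{j\le J}f_j+h_J$. By \eqref{eq:rem}, $\|f_j\|_2\lesssim R^{d/2}2^{-j\beta}$. The transform $\widetilde f_j$ is supported in $\Omega_j$, where $\Omega_0=\B$ and $\Omega_j=\{2^{j-2}\le|\xi|\le2^j\}$ for $j\ge1$. For $\nu=\rP-\rQ$, Parseval's identity yields
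\begin{equation}\label{eq:LP}
\Big|\int f\,d\nu\Big|\lesssim\sum_{j=0}^J\|f_j\|_2\,\|\widetilde\nu\|_{L^2(\Omega_j)}+\int|h_J|\,d(\rP+\rQ).
\end{equation}

\begin{lemma}\label{lem:Frelu}
If $\rP,\rQ$ are supported on $\B$, then $\int|\widetilde\nu(\xi)|^2(1+|\xi|)^{-d-3}d\xi\lesssim\|\nu\|_{\Fr}^2$.
\end{lemma}
\begin{proof}
For $|b|\le1$ let $u_\theta(b)=\int(\theta^\top x-b)_+\,d\nu$, so that $|u_\theta|\le\|\nu\|_{\Fr}$. Expand $z\mapsto e^{-irz}$ at $z=-1$ with integral remainder. Since $\nu$ has total mass zero,
\[
\widetilde\nu(r\theta)=-ire^{ir}u_\theta(-1)-r^2\int_{-1}^1e^{-irb}u_\theta(b)\,db .
\]
Plancherel's theorem gives $\int_0^\infty|\widetilde\nu(r\theta)|^2(1+r)^{-4}dr\lesssim\|\nu\|_{\Fr}^2$. Now integrate over $\theta$ and use $r^{d-1}(1+r)^{-d-3}\le(1+r)^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $(s,t)=(\frac d2,\|\nu\|_{\Fla})$ in part (i) and $(s,t)=(\frac{d+3}2,\|\nu\|_{\Fp})$ in part (ii). If $t=0$ then $\nu=0$, and if $t>1$ the bound $D_\Hc\le2$ suffices. So let $0<t\le1$, and let $J\ge0$ be the largest integer with $2^{Js}\le1/t$.

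Every $f\in\Hc$ extends to a function supported in $2\B$ with $\|f\|_{C^\beta(\R^d)}\lesssim1$ \citep[Chapter~VI]{Stein}. Put $a_j=2^{j\beta}\|f_j\|_2$ and $b_j=2^{-js}\|\widetilde\nu\|_{L^2(\Omega_j)}$. Then \eqref{eq:LP} gives
\[
\Big|\int f\,d\nu\Big|\lesssim\sum_{j=0}^J2^{j(s-\beta)}a_jb_j+t^{\beta/s}.
\]
We always have $a_j\lesssim1$. If $\beta\in\mathbb N$, then $f$ has bounded weak derivatives of order $\beta$ and compact support, so $\sum_ja_j^2\lesssim1$ by Plancherel's theorem. In part (i), $b_j\lesssim t$ by \eqref{eq:Fla}. In part (ii), $\sum_jb_j^2\lesssim t^2$ by Lemma~\ref{lem:Frelu} and \eqref{eq:relu}.

The sum is therefore $O(t^{\beta/s})$ for $\beta<s$ and $O(t)$ for $\beta>s$. For $\beta=s$, note that $J+1\lesssim L(t)$ and apply the Cauchy--Schwarz inequality. In part (i) the sum is $O(tL(t))$, and it is $O(t\sqrt{L(t)})$ if $\beta\in\mathbb N$. In part (ii) it is $O(t\sqrt{L(t)})$, and it is $O(t)$ if $\beta\in\mathbb N$.
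\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
We start with three facts that hold for any class $\F$. We write $V_m=V_m(\F)$ and $V_0=0$.

\begin{lemma}\label{lem:V}
(a) $V_m$ is nondecreasing, and $V_m\le2\sqrt{m/n}\,V_n$ for $0\le m\le n$.\\
(b) Let $(U_i,U_i')$, $i\le n$, be i.i.d.\ pairs with marginals $\rP,\rP'$ and $\mathbb P(U_i\ne U_i')\le\lambda$. Then
\[
\E\Big\|\sum_i(\delta_{U_i}-\delta_{U_i'})-n(\rP-\rP')\Big\|_\F\le2\,\E\Big\|\sum_i\eps_i(\delta_{U_i}-\delta_{U_i'})\Big\|_\F\le2\min(1,2\sqrt\lambda)V_n .
\]
(c) The permutation threshold is at most $V_n/(\alpha n)$.
\end{lemma}
\begin{proof}
(a) Monotonicity follows by adding pairs with $x_i=y_i$. For $m\ge1$, repeat each of $m$ pairs $k=\lfloor n/m\rfloor\ge n/(2m)$ times. The coefficient of the $i$th pair is then a sum $S_i$ of $k$ signs. It has the law of $\eps_i|S_i|$, and $\E|S_i|\ge\sqrt{k/2}$ by Khintchine's inequality. Jensen's inequality gives $V_n\ge V_{km}\ge\sqrt{k/2}\,V_m$.

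(b) The first inequality is symmetrization. Given the pairs, the Rademacher average is at most $V_N$, where $N=\#\{i:U_i\ne U_i'\}$. Apply (a) and $\E\sqrt{N/n}\le\sqrt\lambda$.

(c) A uniform permutation $\pi$ of $\{1,\dots,2n\}$ stays uniform if $\pi_i$ and $\pi_{n+i}$ are exchanged whenever $\eps_i=-1$. Hence the permuted statistic has conditional mean at most $V_n/n$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants in this proof are universal. Fix $z_1,\dots,z_n\in\R^d$. Let $\mathcal A$ be the finite set of arrays $(a_{ij})_{i<j}$ of the form $a_{ij}=\mathbb I(|w^\top(z_i-z_j)|\le1)$ with $w\in\R^d$. Write $Z(a)=\sum_{i<j}\eps_i\eps_ja_{ij}$. Since $e^{-|t|}=\int_0^\infty\mathbb I(|t|\le v)e^{-v}dv$,
\[
\Big\|\sum_i\eps_i\delta_{z_i}\Big\|_{\Fla}^2=\sup_w\sum_{i,j}\eps_i\eps_je^{-|w^\top(z_i-z_j)|}\le n+2\max_{a\in\mathcal A}|Z(a)|.
\]

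The sets $\{z:|w^\top z|\le1\}$ are intersections of two half-spaces, so their VC dimension is at most $Cd$ \citep{BEHW}. A class of sets of VC dimension $v\ge1$ has $L^2$ covering numbers at most $(C/\epsilon)^{Cv}$, $0<\epsilon\le1$, under any probability measure \citep{Haussler}. Hence for $k\ge1$ there is a Euclidean $n2^{-k}$-net $\mathcal A_k\subset\mathcal A$ with $\log|\mathcal A_k|\le Cdk$. The set $\mathcal A_0=\{0\}$ is an $n$-net.

Bonami's inequality states that $\|Z(b)\|_{L^q}\le(q-1)|b|$ for $q\ge2$ \citep[Chapter~3]{dlPG}. Take $q=2+\log m$. It follows that the maximum of $|Z(b)|$ over $m$ arrays with $|b|\le\rho$ has mean at most $e\rho(2+\log m)$. Chaining along the nets gives
\[
\E\max_{a\in\mathcal A}|Z(a)|\le C\sum_{k\ge1}n2^{-k}dk\le Cdn .
\]
The triangle inequality now yields $V_n(\Fla)\le c_0\sqrt{dn}$.

By Lemma~\ref{lem:V}(b), $\|\hP-\hQ-(\rP-\rQ)\|_{\Fla}$ has mean at most $2c_0\sqrt{d/n}$. Changing one of the $2n$ observations changes it by at most $2/n$. McDiarmid's inequality finishes the proof.
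\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Both thresholds are bounded by a deterministic $O(n^{-1/2})$ sequence, by Lemma~\ref{lem:V}(c) and Theorem~\ref{thm:rate}. The function $\omega_{\mathsf{la}}$ is increasing and $\omega_{\mathsf{la}}(t)/t$ is nonincreasing. Under $\mathbb H_1(\kappa_n)$, Theorem~\ref{thm:compare} with $t=D_{\Fla}(\rP,\rQ)$ therefore gives
\begin{equation}\label{eq:signal}
\kappa_n\lesssim\omega_{\mathsf{la}}(t)\le\max(1,\sqrt n\,t)\,\omega_{\mathsf{la}}(n^{-1/2})\asymp\max(1,\sqrt n\,t)\,r_n .
\end{equation}
If $\kappa_n/r_n\to\infty$, then $\sqrt n\,t\to\infty$ uniformly over the alternative. The threshold is eventually below $t/2$. By Lemma~\ref{lem:V}(b) and Markov's inequality, the Type-II error is then at most $4V_n(\Fla)/(nt)$, which tends to zero uniformly.

The case $\kappa_n/r_n\to0$ follows from Theorem~\ref{thm:lower}, proved next, because $A_n(\Fla)=O(1)$.

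For the grid version, put $t^2=\max\{1/n,\max_{w\in W_n}M_\nu(w)\}$. For distributions on $\B$ the function $M_\nu$ is $8$-Lipschitz, so $M_\nu(w)\lesssim t^2$ for all $|w|\le n^{1/d}$. The proof of Theorem~\ref{thm:compare}(i) uses \eqref{eq:Fla} only for $N\le2^J\le t^{-2/d}\le n^{1/d}$. Hence \eqref{eq:signal} holds with this $t$. The restricted class has $V_n\lesssim\sqrt n$ and $V_1\gtrsim1$, so the rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The first lemma shows that a discrepancy below the worst-case noise level of a class can be hidden from its test.

\begin{lemma}\label{lem:hide}
Write $V_m=V_m(\F_n)$ and $A_n=A_n(\F_n)$. Let $\rP_n',\rQ_n'$ be distributions on $\B$ with $D_{\F_n}(\rP_n',\rQ_n')\lesssim V_n/n$, and let $\lambda_n\in[0,1]$. In each of the following cases there are distributions $\rP_n,\rQ_n$ on $\B$ with $\rP_n-\rQ_n=\lambda_n(\rP_n'-\rQ_n')$ against which $D_{\F_n}$-TST has the stated power.\\
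(i) If the threshold is deterministic and $\lambda_n\to0$, the power tends to $0$.\\
(ii) If the permutation threshold is used and $\lambda_nA_n^2\to0$, the power tends to $\alpha$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{\F_n}$ and $S=nD_{\F_n}(\hP,\hQ)$. Choose $z,z'$ with $\Delta=\|\delta_z-\delta_{z'}\|\ge V_1/2$.

\emph{Step 1: a coupling.} For a distribution $\mathrm M$ chosen below, let
\[
\rP_n=(1-\lambda_n)\mathrm M+\lambda_n\rP_n',\qquad \rQ_n=(1-\lambda_n)\mathrm M+\lambda_n\rQ_n'.
\]
Draw $U_1^0,\dots,U_{2n}^0$ independently from $\mathrm M$. Obtain the pooled data $U_1,\dots,U_{2n}$ by replacing each point independently, with probability $\lambda_n$, by a draw from $\rP_n'$ (first half) or $\rQ_n'$ (second half). Let $S^0$ be the statistic computed from $U^0$. Lemma~\ref{lem:V}(b), applied to each half, gives
\begin{equation}\label{eq:couple}
\E|S-S^0|\le8\sqrt{\lambda_n}\,V_n+n\|\rP_n-\rQ_n\|\lesssim\sqrt{\lambda_n}\,V_n .
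\end{equation}

\emph{Step 2: a deterministic threshold satisfies $n\eta_{\alpha,n}\gtrsim V_n$.} It suffices to find, for large $n$, a null distribution under which $\mathbb P(S>cV_n)>\alpha$. Let $B=64/\sqrt{1-\alpha}$.

If $A_n\le B$, take $\rP=\rQ=\frac12(\delta_z+\delta_{z'})$. Then $S/\Delta$ is the absolute difference of two independent $\operatorname{Bin}(n,\frac12)$ variables. By the central limit theorem there is $c'>0$ such that it exceeds $c'\sqrt n$ with probability greater than $\alpha$ for large $n$. This suffices, since $\Delta\sqrt n\ge V_n/(2B)$.

If $A_n>B$, choose pairs with $\E\|\sum_i\eps_i(\delta_{x_i}-\delta_{y_i})\|\ge V_n/2$. Let each observation pick $i\le n$ uniformly and then pick $x_i$ or $y_i$ by a fair coin. Let $a_i$ be the number of picks of $(i,x)$ in the first sample minus the number in the second, and define $b_i$ likewise for $(i,y)$. Then $S=\|\sum_i(a_i\delta_{x_i}+b_i\delta_{y_i})\|$. Exchanging $a_i$ and $b_i$ for any set of indices preserves the joint law. The triangle inequality and Jensen's inequality therefore give
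\[
2\E S\ge\E\Big\|\sum_i(a_i-b_i)(\delta_{x_i}-\delta_{y_i})\Big\|=\E\Big\|\sum_i\eps_i|a_i-b_i|(\delta_{x_i}-\delta_{y_i})\Big\|\ge\E|a_1-b_1|\,\frac{V_n}2 .
\]
For $n\ge2$, index $1$ is picked exactly once with probability $2(1-1/n)^{2n-1}\ge1/8$. Thus $\E S\ge V_n/32$. The Efron--Stein inequality gives $\operatorname{Var}S\le nV_1^2$. By Chebyshev's inequality, $\mathbb P(S\le V_n/64)\le(64/A_n)^2<1-\alpha$.

\emph{Step 3: proof of (i).} Take $\mathrm M=\delta_z$, so that $S^0=0$. By \eqref{eq:couple}, Step 2 and Markov's inequality, the power is $O(\sqrt{\lambda_n})$.

\emph{Step 4: proof of (ii).} Take $\mathrm M=\frac12(\delta_z+\delta_{z'})$ and $\sigma_n=\Delta\sqrt{n/2}$. Then $\sqrt{\lambda_n}V_n/\sigma_n\lesssim\sqrt{\lambda_n}A_n\to0$. Let $G$ be standard normal. The central limit theorem and \eqref{eq:couple} show that $S/\sigma_n\to|G|$ in distribution.

Let $S_\pi$ and $S_\pi^0$ be the two statistics after the same uniform permutation $\pi$, and put $\rho_i=\delta_{U_i}-\delta_{U_i^0}$. Inserting signs as in Lemma~\ref{lem:V}(c), we get
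\[
\E|S_\pi-S_\pi^0|\le\E\Big\|\sum_{i\le n}\eps_i(\rho_{\pi_i}-\rho_{\pi_{n+i}})\Big\|\le2\,\E\Big\|\sum_{i\le n}\eps_i\rho_{\pi_i}\Big\|\le4\sqrt{\lambda_n}\,V_n=o(\sigma_n).
\]
The last inequality uses Lemma~\ref{lem:V}(a) and the fact that the expected number of nonzero terms is at most $\lambda_nn$.

Now $S_\pi^0=\Delta|2H-N|$, where $N=\#\{i:U_i^0=z\}$ and $H$ counts those of these points that $\pi$ places in the first half. We have $N/n\to1$ in probability. Given $(U,U^0)$, the variable $H$ is hypergeometric with mean $N/2$ and variance $(1+o_{\mathbb P}(1))n/8$. By the hypergeometric central limit theorem, the conditional distribution function of $S_\pi^0/\sigma_n$ converges in probability to that of $|G|$. By the last display, so does that of $S_\pi/\sigma_n$. Hence $n\eta_{\alpha,n}/\sigma_n$ converges in probability to the $(1-\alpha)$-quantile of $|G|$, and the power tends to $\alpha$.
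\end{proof}

We next bound the complexity of the H\"older ball from below. Multi-indices are denoted by $\mathbf k$, and $|\mathbf k|$ is the order.

\begin{lemma}\label{lem:lac}
Let $u_j$, $j\ge0$, be smooth with $\|\partial^{\mathbf k}u_j\|_\infty\lesssim2^{j(|\mathbf k|-\beta)}$ for $|\mathbf k|\le\beta+1$. Then $\|u_j\|_{C^\beta}\lesssim1$. If $\beta\notin\mathbb N$, then also $\|\sum_{j\in I}u_j\|_{C^\beta}\lesssim1$ uniformly over finite sets $I$.
\end{lemma}
\begin{proof}
The bounds on derivatives of order at most $\beta_0$ are summable in $j$. For $|\mathbf k|=\beta_0$,
\[
|\partial^{\mathbf k}u_j(x)-\partial^{\mathbf k}u_j(y)|\lesssim2^{-j\gamma}\min(1,2^j|x-y|).
\]
The right side is at most $|x-y|^\gamma$. If $\gamma<1$, its sum over $j$ is also $O(|x-y|^\gamma)$.
\end{proof}

\begin{lemma}\label{lem:VH}
For large $n$, $V_n(\Hc)\gtrsim nr_n$.
\end{lemma}
\begin{proof}
Let $2^{Jd}\le n<2^{(J+1)d}$, and divide $[0,d^{-1/2}]^d\subset\B$ dyadically. Let the $x_i$ be the centers of the $2^{Jd}$ cubes of level $J$. Put the remaining $x_i$ and all $y_i$ at the origin.

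Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For a cube $I$ of level $j\le J$, let $\psi_I$ be its rescaled copy on $I$, and let $Z_I=\sum_i\eps_i\psi_I(x_i)$. The variance $\tau_j^2=\E Z_I^2\asymp n2^{-jd}$ depends only on $j$, and $\E|Z_I|\ge\tau_j/\sqrt2$. For any $s_I\in\{-1,0,1\}$, the functions
\[
u_j=2^{-j\beta}\sum_{I\text{ of level }j}s_I\psi_I
\]
vanish at the origin and satisfy the hypothesis of Lemma~\ref{lem:lac}. With $s_I=\operatorname{sign}Z_I$,
\begin{equation}\label{eq:level}
\E\sum_i\eps_iu_j(x_i)\gtrsim2^{-j\beta}2^{jd}\tau_j\asymp\sqrt n\,2^{j(d/2-\beta)} .
\end{equation}
The claim follows by testing with $u_J$ if $\beta<d/2$, with $u_0$ if $\beta>d/2$, and with $\sum_{j\le J}u_j$ if $\beta=d/2\notin\mathbb N$.

Now let $\beta=d/2\in\mathbb N$. We choose the coefficients level by level. Put $v_j=\sum_{l<j}u_l$ and $|\nabla^\beta v|=\max_{|\mathbf k|=\beta}|\partial^{\mathbf k}v|$. Call a cube $I$ of level $j$ \emph{good} if $|\nabla^\beta v_j|\le B\sqrt J$ on $I$, where $B$ is a large constant. Set $s_I=\operatorname{sign}Z_I$ on good cubes and $s_I=0$ on the other, bad, cubes. By induction, $|\nabla^\beta v_j|\le B\sqrt J+C$ everywhere. Derivatives of lower order are $O(1)$, so $\|v_J\|_{C^\beta}\lesssim B\sqrt J$.

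We claim that few cubes are bad. For $|\mathbf k|=\beta$ and $l\le l'$, moving one derivative from $u_{l'}$ to $u_l$ gives $|\int\partial^{\mathbf k}u_l\,\partial^{\mathbf k}u_{l'}|\lesssim2^{l-l'}$. Hence $\int|\nabla^\beta v_j|^2\lesssim J$. The oscillation of $\partial^{\mathbf k}v_j$ on a cube of level $j$ is $O(\sum_{l<j}2^{l-j})=O(1)$. These bounds do not depend on $B$ or on the signs. For large $B$, we thus have $|\nabla^\beta v_j|\ge B\sqrt J/2$ throughout every bad cube. So the fraction of bad cubes at each level is at most $C/B^2\le1/16$.

By the Cauchy--Schwarz inequality,
\[
\E\sum_{I\text{ good}}|Z_I|\ge\frac{2^{jd}\tau_j}{\sqrt2}-\Big(\frac{2^{jd}}{16}\Big)^{1/2}\big(2^{jd}\tau_j^2\big)^{1/2}\ge\frac{2^{jd}\tau_j}4 .
\]
Thus \eqref{eq:level} still holds. Summing it over $j<J$ gives $V_n(\Hc)\gtrsim J\sqrt n/\sqrt J\asymp\sqrt{n\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
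By Lemma~\ref{lem:VH} there are pairs for which $\nu=\frac1n\sum_i\eps_i(\delta_{x_i}-\delta_{y_i})$ satisfies $\E\|\nu\|_\Hc\gtrsim r_n$. Every realization of $\nu$ is a difference of two distributions. Kahane's inequality states that $\E\|\nu\|^2\le C(\E\|\nu\|)^2$ for any seminorm, with $C$ universal \citep[Chapter~1]{dlPG}. The Paley--Zygmund inequality then gives $\mathbb P(\|\nu\|_\Hc\ge cr_n)\ge c_1$ for a universal $c_1>0$.

On the other hand, $\E\|\nu\|_{\F_n}\le V_n(\F_n)/n$. By Markov's inequality, some realization $\rP_n'-\rQ_n'$ of $\nu$ satisfies both
\[
D_\Hc(\rP_n',\rQ_n')\ge cr_n\qquad\text{and}\qquad D_{\F_n}(\rP_n',\rQ_n')\le\frac{2V_n(\F_n)}{c_1n}.
\]
Apply Lemma~\ref{lem:hide} with $\lambda_n=\kappa_n/(cr_n)$. This tends to zero in both parts, since $A_n\ge1/2$ by Lemma~\ref{lem:V}(a). The resulting pair belongs to $\mathbb H_1(\kappa_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prelu}}\label{app:prelu}
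We need a standard estimate for oscillatory integrals. A family of smooth functions is called \emph{bounded} if its members are supported in a common compact set and each derivative is bounded uniformly over the family.

\begin{lemma}\label{lem:osc}
Let $b$ range over a bounded family on $\R^m$. Uniformly in $\xi\in\R^m$ and $\zeta_1,\dots,\zeta_m\ge1$,
\[
\Big|\int b(y)\exp\Big(i\xi^\top y+i\sum_k\zeta_ky_k^2\Big)dy\Big|\lesssim\Big(1+\frac{|\xi_1|}{\zeta_1}\Big)^{-2}\prod_k\zeta_k^{-1/2}.
\]
\end{lemma}
\begin{proof}
The Fourier transform of the exponential has constant modulus $\prod_k(\pi/\zeta_k)^{1/2}$. So the integral is $O(\|\widetilde b\|_1\prod_k\zeta_k^{-1/2})$. Let the supports lie in a ball of radius $\rho\ge1$ about the origin. It remains to treat $|\xi_1|\ge4\rho\zeta_1$.

In that case the $y_1$-derivative of the phase is $\xi_1h$, where $h=1+2\zeta_1y_1/\xi_1\in[\frac12,\frac32]$ on the support. Two integrations by parts replace $b$ by $-\xi_1^{-2}\partial_1(h^{-1}\partial_1(h^{-1}b))$. This is $\xi_1^{-2}$ times a member of a bounded family, and the first estimate applies to it.
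\end{proof}

Let $\mathcal Rv(\theta,t)$ be the integral of $v$ over the hyperplane $\{\theta^\top x=t\}$. We will apply it to $v=ae^{iN\Phi}$, where $a$ belongs to a bounded family. The derivatives of $\Phi$ will be uniformly bounded near the support of $a$, with $\partial_1\Phi\ge1$ there. For a small constant $c>0$ there are two cases.
\begin{itemize}
\item[(A)] If $|\theta_1|<c$, then $e_1-\theta_1\theta$ is parallel to the hyperplane, and the derivative of $\Phi$ along it is at least $1/2$. Repeated integration by parts gives $\mathcal Rv(\theta,t)=O(N^{-m})$ for every $m$.
\item[(B)] If $|\theta_1|\ge c$, the hyperplane is the graph $x_1=t/\theta_1+\sum_{k\ge2}q_kx_k$, with bounded $q_k$ and bounded surface element. The restrictions of $a$ form a bounded family in $(x_2,\dots,x_d)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:prelu}]
By Proposition~\ref{prop:basic}(iii), Theorem~\ref{thm:rate} and Lemma~\ref{lem:V}(a), $V_n(\Fp)\asymp\sqrt n$. The case $\kappa_n/p_n\to\infty$ follows as in Appendix~\ref{app:main}, using Theorem~\ref{thm:compare}(ii).

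For $\kappa_n/p_n\to0$ we apply Lemma~\ref{lem:hide} with $\lambda_n\asymp\kappa_n/p_n$. By \eqref{eq:relu}, it suffices to find a difference $\nu$ of two distributions on $\B$ with
\begin{equation}\label{eq:goal}
\|\nu\|_{\Fr}\lesssim n^{-1/2}\qquad\text{and}\qquad\|\nu\|_\Hc\gtrsim p_n .
\end{equation}
When $p_n=n^{-1/2}$, take $\nu=n^{-1/2}(\delta_{e_1}-\delta_0)$.

In the other cases $\nu$ will have density $-c\,\partial_1^2v$, where $v$ is smooth, supported inside $\B$, and satisfies $\|\partial_1^2v\|_\infty\lesssim1$. For small $c$, adding $\nu$ to the uniform distribution gives a distribution. For smooth $f$, integration by parts gives
\begin{equation}\label{eq:parts}
\int(\theta^\top x+\mu)_+\,d\nu=-c\,\theta_1^2\,\mathcal Rv(\theta,-\mu),\qquad\int f\,d\nu=c\int\partial_1f\,\partial_1v .
\end{equation}
Fix a nonzero real smooth function $a$ supported inside $\B$.

\emph{The case $\beta<\frac{d+3}2$.} Let $N\asymp n^{1/(d+3)}$ be a power of $2$. Put
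\[
u=a\cos(N\Phi),\qquad\Phi=x_1+x_2^2+\dots+x_d^2,\qquad v=N^{-2}u .
\]
By (A), (B) and Lemma~\ref{lem:osc}, $|\mathcal Ru|\lesssim N^{-(d-1)/2}$. For $d=1$ this bound is trivial. Hence $\|\nu\|_{\Fr}\lesssim N^{-(d+3)/2}\asymp n^{-1/2}$.

By Lemma~\ref{lem:lac}, $\|u\|_{C^\beta}\lesssim N^\beta$. Also $\int u\,d\nu=cN^{-2}\|\partial_1u\|_2^2\to c\|a\|_2^2/2$. So $\|\nu\|_\Hc\gtrsim N^{-\beta}\asymp p_n$.

\emph{The case $\beta=\frac{d+3}2\notin\mathbb N$.} Here $d\ge2$. We superpose many frequencies, arranged so that different frequencies are visible from different directions. Let $J\asymp\log n$ be the largest integer with $2^{2J\beta}\le\sqrt n$. For $J\le j<2J$ put
\[
u_j=a\cos(2^j\Phi_j),\qquad\Phi_j=x_1+\frac{jx_2+x_2^2}J+\sum_{k\ge3}x_k^2,\qquad v=\frac1{\sqrt{nJ}}\sum_j2^{j(d-1)/2}u_j .
\]
Then $\|\partial_1^2v\|_\infty\lesssim n^{-1/2}2^{2J\beta}\le1$. In case (B), the phase of $u_j$ has quadratic coefficient $2^j/J$ and linear coefficient $2^j(q_2+j/J)$ in $x_2$. Lemma~\ref{lem:osc} gives
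\[
|\mathcal Ru_j(\theta,t)|\lesssim\sqrt J\,2^{-j(d-1)/2}(1+|Jq_2+j|)^{-2}.
\]
The last factor has a bounded sum over $j$. Together with (A), this yields $|\mathcal Rv|\lesssim n^{-1/2}$, which is the first half of \eqref{eq:goal}.

Let $f=\sum_j2^{-j\beta}u_j$, so that $\|f\|_{C^\beta}\lesssim1$ by Lemma~\ref{lem:lac}. The phases $2^j\Phi_j\pm2^k\Phi_k$ are linear in $x_1$. Their slope is at least $2^J$ in absolute value, except for the difference with $j=k$. Integrating by parts in $x_1$, we obtain, uniformly in $j\ne k$ and for every $m$,
\[
\int(\partial_1u_j)^2=4^j\big(\tfrac12\|a\|_2^2+o(1)\big),\qquad\int\partial_1u_j\,\partial_1u_k=O(2^{-mJ}).
\]
Since $\beta=\frac{d-1}2+2$, each of the $J$ diagonal terms of $\int f\,d\nu$ in \eqref{eq:parts} is of order $(nJ)^{-1/2}$. The other terms are negligible. Hence $\int f\,d\nu\gtrsim\sqrt{J/n}\asymp p_n$.
\end{proof}

\begin{remark}
\citet{PK} also consider the $(1-\alpha)$-quantile of $n^{-1/2}\sup_f|G(f)|$, where $G$ is a centered Gaussian process whose covariance is twice the pooled second moment. Theorem~\ref{thm:prelu} holds for this threshold too. It is $O(n^{-1/2})$ by Dudley's entropy bound. Under the alternatives in Step 4 of Lemma~\ref{lem:hide}, the points $z$ and $z'$ each have pooled frequency $\frac12+o_{\mathbb P}(1)$. So $\sup_f\operatorname{Var}G(f)\ge(\frac12-o_{\mathbb P}(1))\Delta^2$, and $n\eta_{\alpha,n}/\sigma_n$ is asymptotically at least its limit in that step.
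\end{remark}

\subsection{Proof of Theorem~\ref{thm:oracle}}
We use the phase and the Cauchy background of \citet[Section~4.1]{Zighem}, and bound the $\chi^2$-divergence between the projections.

\begin{proof}
Let $a\ne0$ be real, smooth and supported within distance $1/8$ of $e_d/2$. For a large power of two $N$, put
\[
\Phi=\frac{x_1}{x_d}+\sum_{k=2}^{d-1}\frac{x_k^2}{x_d^2},\qquad
h=\frac1N\partial_1\{a\sin(N\Phi)\}=\operatorname{Re}\Big\{\Big(\frac a{x_d}-\frac{i\,\partial_1a}N\Big)e^{iN\Phi}\Big\}.
\]
Then $\int h=0$, $\|h\|_\infty\lesssim1$, $\|h\|_2\gtrsim1$ and $\|h\|_{C^\beta}\lesssim N^\beta$.

In case (B) of Appendix~\ref{app:prelu}, use the coordinates $y_1=1/x_d$ and $y_k=x_k/x_d$ for $2\le k<d$. On the hyperplane,
\[
\Phi=(t/\theta_1)y_1+q_d+\sum_{k=2}^{d-1}(q_ky_k+y_k^2).
\]
Absorb $e^{-iy_1^2}$ into the amplitude, and apply Lemma~\ref{lem:osc} with $\zeta_1=1$ and the other $\zeta_k=N$. Note that $\mathcal Rh(\theta,t)=0$ for $|t|>5/8$. Combining with (A), we obtain for all $\theta$ and $t$
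\[
|\mathcal Rh(\theta,t)|\lesssim N^{-(d-2)/2}(1+N|t|)^{-2}.
\]

Let $\mathrm W$ be the distribution on $\B$ with density proportional to $N^{-1}(N^{-2}+|x|^2)^{-(d+1)/2}$. The normalizing constant is of order one. For $|t|\le5/8$, the hyperplane $\{\theta^\top x=t\}$ contains a disc inside $\B$ with center $t\theta$ and radius $\frac12(N^{-2}+t^2)^{1/2}$. Integrating over this disc shows that every projection of $\mathrm W$ has density $\gtrsim N(1+N|t|)^{-2}$ at $t$.

Let $\rQ$ be the average of $\mathrm W$ and the uniform distribution, and let $d\rP=d\rQ+ch\,dx$ with $c$ small. Testing against $h$ gives $D_\Hc(\rP,\rQ)\gtrsim N^{-\beta}$. The projections $\rP^\theta,\rQ^\theta$ satisfy
\[
\chi^2(\rP^\theta\,\|\,\rQ^\theta)\lesssim N^{-(d-1)}\int(1+N|t|)^{-2}dt\lesssim N^{-d}.
\]
Choose $N\asymp\kappa_n^{-1/\beta}$ such that $D_\Hc(\rP,\rQ)\ge\kappa_n$. Then $nN^{-d}\to0$. The laws of the projected data under $(\rP,\rQ)$ and under $(\rQ,\rQ)$ have $\chi^2$-divergence at most $(1+CN^{-d})^n-1\to0$. Their total variation distance therefore tends to zero uniformly in $\theta$, which proves the theorem.
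\end{proof}

\subsection{Proof of Corollary~\ref{cor:tails}}
\begin{proof}
Constants may now depend on $q$ and $m_q$. Let $t=D_{\Fla}(\rP,\rQ)>0$ and $\|f\|_{C^\beta(\R^d)}\le1$. Take a smooth partition of unity $(\chi_k)_{k\ge0}$ with uniformly bounded derivatives, where $\chi_0$ is supported in $2\B$ and $\chi_k$ in $\{2^{k-1}\le|x|\le2^{k+1}\}$ for $k\ge1$.

Apply \eqref{eq:LP} to $f\chi_k$ with $R=2^k$. Markov's inequality gives $(\rP+\rQ)(|x|\ge R/4)\lesssim R^{-q}$. With \eqref{eq:rem}, this shows that the remainder in \eqref{eq:LP} is $O(2^{-J\beta}R^{-q})$. Put $\tau=R^{q+d/2}t$. By \eqref{eq:Fla}, for every $J\ge0$,
\[
\Big|\int f\chi_k\,d\nu\Big|\lesssim R^{-q}\big(\tau\,2^{J(d/2-\beta)}+2^{-J\beta}\big).
\]
If $\tau\le1$, choose $2^{-Jd/2}\asymp\tau$. If $\tau>1$, use the direct bound $|\int f\chi_k\,d\nu|\lesssim R^{-q}$. In both cases,
\[
\Big|\int f\chi_k\,d\nu\Big|\lesssim R^{-q}\tau^{2\beta/d}=R^{\beta-q(1-2\beta/d)}\,t^{2\beta/d}.
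\]
The exponent of $R$ is negative by the assumption on $q$. Summing over $k$ gives $D_\Hc(\rP,\rQ)\lesssim t^{2\beta/d}$. Theorem~\ref{thm:rate} and Lemma~\ref{lem:V} hold on $\R^d$, so the argument of Appendix~\ref{app:main} applies.
\end{proof}

\end{document}
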